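\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\bbE{{\mathbb E}} \def\bbR{{\mathbb R}} \def\bbS{{\mathbb S}}
\def\calE{{\mathcal E}} \def\calF{{\mathcal F}} \def\calM{{\mathcal M}}
\def\rmd{{\mathrm d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Random Quadratic Form with random forcing:\\ A short proof of metastable synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Shalova's theorem on the Random Quadratic Form with Brownian forcing: trajectories on the sphere first gather near a random anti-polar pair, and later merge into one random point. We recover the rates of both stages with the same or better constants.

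The proof rests on one identity for the logarithm of the distance between two trajectories. It bounds the distance, path by path, by a decaying exponential times a martingale, and both attractors are then Cauchy limits. Invariant measures, sample measures, boundary classification and regularized Lyapunov functions are not needed.

As a by-product, we bound the distance to the anti-polar pair uniformly in time.
\end{abstract}

\tableofcontents

\section{Introduction}

This note concerns the Random Quadratic Form (RQF) with forcing $\gamma\in\bbR$, that is, the Stratonovich equation
\begin{equation}\label{eq:rqf}
\rmd X_t=P_{X_t}\partial Q_tX_t+\gamma P_{X_t}\partial W_t,\qquad P_x=I-xx^T,
\end{equation}
on the sphere $\bbS^{n-1}$, $n\ge2$. Here $Q_t=(B_t+B_t^T)/\sqrt2$, and the entries of $B_t\in\bbR^{n\times n}$ and $W_t\in\bbR^n$ are independent standard Brownian motions. We write
\[
\kappa:=|\gamma|\sqrt{n-1}.
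\]

Engel and Shalova \cite{ES26} proved that for $\gamma=0$ the solutions driven by a common noise approach a random anti-polar pair. Shalova \cite{Sha26} showed that any $\gamma\neq0$ makes them converge to a single random point, while for small $\gamma$ the pair still attracts them in a first stage. Our aim is to prove this two-stage picture directly.

The starting point is that the scalar product $Z_t=\langle X_t,Y_t\rangle$ of two distinct solutions satisfies
\[
\rmd\log(1-Z_t)=-\kappa^2\,\rmd t-2(1+Z_t)\,\rmd t+\rmd M_t,
\]
where $M$ is a martingale whose quadratic variation also carries the factor $1+Z_t$. The second drift term therefore absorbs the fluctuations, and the first gives the slow contraction to one point. When $\gamma=0$, the process $-Y_t$ is a solution too. Adding the identities for $Z_t$ and $-Z_t$ leaves the constant drift $-4$, which gives the fast contraction to an anti-polar pair.

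Below we recall the origin of the model, discuss earlier work and state the theorem. Section~\ref{sec:prelim} fixes the setting and shows that a contraction estimate produces an attractor. Section~\ref{sec:main} proves the theorem. Section~\ref{sec:uniform}, which is not part of the proof, extends the first-stage estimate to all times.

\subsection{Neural ODEs}

In \cite{ES26,Sha26}, Eq.~\eqref{eq:rqf} models a deep network of normalized linear layers at initialization. Time is depth, the increments of $Q$ are the weights, and those of $\gamma W$ are the biases. Solutions with a common noise are different inputs passing through the same network, so synchronization means that their features cluster.

\subsection{Literature overview}

\paragraph{Synchronization of the RQF.}
To our knowledge, the only earlier proof of Theorem~\ref{th:intro} is that of \cite{Sha26}. It obtains the singleton attractor from the ergodicity of the one-point motion, the correspondence theorem for sample measures, a two-point limit theorem of Baxendale \cite{Bax91} and Le Jan's dichotomy \cite{LJ87}. The anti-polar attractor is imported from \cite{ES26}, where Feller's test is used. The rates come from Dynkin's formula for two regularized Lyapunov functions, each with its own remainder estimate, and from a separate It\^o computation for the difference of a forced and an unforced solution.

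We use none of these results, but we keep several ideas. The reduction to $Z_t$ is that of \cite{ES26,Sha26}, and Lemma~\ref{lem:z} merges the computations of \cite[Lemma~4.9]{ES26} and \cite[Lemmas~3.11 and~3.12]{Sha26}. The functions $(1-z)^{2/(4+\gamma^2)}$ and $(1-z^2)^{1/4}$, and the Gronwall comparison with the unforced flow, are from \cite{Sha26}. What we change is that both contractions are read off from one exact formula, and that both attractors are built from the contractions.

\paragraph{Other flows on a sphere.}
The flow driven by $W$ alone was analysed in \cite{Bax86}, and weak synchronization of isotropic flows in \cite{CGS16}. For related transformer models, \cite{ABMSR26} and \cite{SRAB26} prove mean-square contraction under a condition that, for linear layers, excludes a small bias. The latter work also uses small powers of $1-Z_t$ to prove local clustering. For global synchronization of linear layers with a small bias, its Remark~7 refers to \cite{Sha26}.

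\paragraph{Contraction on average.}
Our two tools are classical. Applying It\^o's formula to a logarithm and controlling the result by an exponential martingale is standard in stochastic stability \cite{Kha12,Mao94}. Constructing a random fixed point by backward iteration is the method of Letac \cite{Let86} and of Diaconis and Freedman \cite{DF99}; see \cite{CKS04} for continuous time. We prove the version that we need in Lemma~\ref{lem:attractor}.

\subsection{Main Results}

Let $\varphi^\gamma(t,\omega,x)$ be the solution of \eqref{eq:rqf} started at $x$, let $\theta_t$ be the time shift of the noise, and let $\dist$ be the geodesic distance. Forward point attractors are recalled in Definition~\ref{def:attractor}.

\begin{theorem}[Two-stage synchronization]\label{th:intro}
The unforced RQF has a forward point attractor $A^Q=\{a^Q,-a^Q\}$, where $a^Q$ depends only on the past of $Q$. For $\gamma\ne0$ the RQF has a forward point attractor $A=\{a\}$, where $a$ depends only on the past of $(Q,W)$. For all $x_0\in\bbS^{n-1}$ and $t\ge0$:
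\begin{itemize}
\item (first stage) for every $\gamma\in\bbR$,
\begin{equation}\label{eq:first}
\bbE\dist\big(\varphi^\gamma(t,\omega,x_0),A^Q(\theta_t\omega)\big)\le\frac\pi2e^{-t/2}+\frac{\pi\sqrt{n-1}}4|\gamma|\sqrt{e^{4t}-1};
\end{equation}
\item (second stage) for every $\gamma\neq0$,
\begin{equation}\label{eq:second}
\bbE\dist\big(\varphi^\gamma(t,\omega,x_0),A(\theta_t\omega)\big)\le\pi e^{-\lambda_\gamma t},\qquad\lambda_\gamma=\frac{2\gamma^2(n-1)}{4+\gamma^2}.
\end{equation}
\end{itemize}
\end{theorem}

This is \cite[Theorem~1.2]{Sha26} in the explicit form of Theorem~3.4, Proposition~3.8 and Theorem~3.9 of that paper, with $\pi/2$ in place of $\pi/\sqrt2$ in \eqref{eq:first}. The proof also shows that each flow approaches its attractor almost surely at the rate given here for the mean.

\section{Notation and Preliminaries}\label{sec:prelim}

Let $\Omega=\Omega^Q\times\Omega^W$ be the two-sided Wiener space of $(B,W)$, with the measure-preserving shifts $\theta_t\omega=\omega(t+\cdot)-\omega(t)$. Let $\calF_t$ be generated by the null sets and the increments of the noise on $(-\infty,t]$. We call $\calF_0$-measurable variables \emph{past-measurable}.

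\subsection{Preliminaries on SDEs}

Besides It\^o's formula we use two textbook facts. First, if $M$ is a continuous local martingale with $M_0=0$, then
\[
\calE(M)_t:=\exp\big(M_t-\tfrac12[M]_t\big)
\]
is a positive supermartingale. Hence $\bbE\,\calE(M)_t\le1$, and $\sup_{t\ge 0}\calE(M)_t<\infty$ almost surely \cite{RY99}. The second fact is the existence of the flow as a random dynamical system (RDS).

\begin{proposition}[SDE as an RDS, {\cite[Theorem~2.3.42]{Arn98}, \cite{Kun90}}]\label{prop:flow}
A Stratonovich SDE with smooth coefficients on a closed connected Riemannian manifold $\calM$ has a measurable solution map $\varphi:\bbR\times\Omega\times\calM\to\calM$, continuous in $(t,x)$, such that each $\varphi(t,\omega,\cdot)$ is a diffeomorphism and
\[
\varphi(t+s,\omega,x)=\varphi(t,\theta_s\omega,\varphi(s,\omega,x))\qquad\text{for all }s,t,\omega,x.
\]
For $t\ge0$ the map $\varphi(t,\omega,\cdot)$ depends only on the noise on $[0,t]$. If $\xi$ is past-measurable, then $\varphi_t\xi:=\varphi(t,\omega,\xi(\omega))$, $t\ge0$, is the unique solution started at $\xi$.
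\end{proposition}

All solutions below have past-measurable initial values.

We construct $\varphi^0$ on $\Omega^Q$. For $\gamma=0$ the coefficients of \eqref{eq:rqf} are odd, so almost surely all the maps $\varphi^0(t,\omega,\cdot)$ are odd. This event is shift-invariant by the cocycle identity, and we discard its complement. Thus $\varphi^0$ is also a flow on the projective space $\bbS^{n-1}/\{\pm1\}$, whose distance is $\dist_\pm(x,y)=\dist(x,\{y,-y\})$. Since $\alpha\le\frac\pi2\sin\alpha$ on $[0,\frac\pi2]$, for $z=\langle x,y\rangle$ and $0<p\le\frac12$ we have
\begin{equation}\label{eq:dist}
\dist(x,y)\le\pi\Big(\frac{1-z}2\Big)^{p},\qquad\dist_\pm(x,y)\le\frac\pi2(1-z^2)^{p}.
\end{equation}

\subsection{Random Attractors}

\begin{definition}[Forward point attractor]\label{def:attractor}
A random compact set $A$ is a \emph{forward point attractor} of $\varphi$ if it has the following two properties. On a shift-invariant set of full measure, $\varphi(t,\omega,A(\omega))=A(\theta_t\omega)$ for all $t\in\bbR$. For each $x$, almost surely $\dist(\varphi(t,\omega,x),A(\theta_t\omega))\to0$ as $t\to\infty$.
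\end{definition}

\begin{lemma}[Contraction gives an attractor]\label{lem:attractor}
Let $\varphi$ be as in Proposition~\ref{prop:flow}, let $d$ be the distance of $\calM$, and let $C,\lambda>0$. Suppose that for any two solutions $X,Y$ there is a continuous local martingale $M$ with $M_0=0$ such that almost surely
\begin{equation}\label{eq:contraction}
d(X_t,Y_t)\le Ce^{-\lambda t}\calE(M)_t\qquad\text{for all }t\ge0.
\end{equation}
Then $\varphi$ has a forward point attractor $\{a\}$ with $a$ past-measurable. For every $x_0$, the distance $d(\varphi_tx_0,a(\theta_t\omega))$ has mean at most $Ce^{-\lambda t}$ and is almost surely $O(e^{-\lambda t})$.
\end{lemma}

\begin{proof}
\emph{Step 1: The point.} Fix $x\in\calM$ and put $a_s(\omega)=\varphi(s,\theta_{-s}\omega,x)$, which is past-measurable for $s\ge0$. The cocycle identity reads
\begin{equation}\label{eq:pullback}
a_{s+t}(\theta_t\omega)=\varphi(t,\omega,a_s(\omega)).
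\end{equation}
As $\theta_t$ preserves the measure, for $s,t\ge0$ we get
\[
\bbE\,d(a_{s+t},a_t)=\bbE\,d(\varphi_ta_s,\varphi_tx)\le Ce^{-\lambda t}.
\]
So $(a_t)$ is Cauchy in $L^1$, and its limit $a$ is past-measurable with $\bbE\,d(a_t,a)\le Ce^{-\lambda t}$.

\emph{Step 2: Invariance.} Let $\Omega_0$ be the set of $\omega$ for which $\int_0^\infty d(a_s(\omega),y)\,\rmd s<\infty$ for some $y\in\calM$. Such a $y$ is unique. By Step~1, $y=a(\omega)$ works almost surely, so $\Omega_0$ has full measure and we may take $a(\omega)=y$ on all of $\Omega_0$. Let $\omega\in\Omega_0$ and $t\in\bbR$. Since $\varphi(t,\omega,\cdot)$ is Lipschitz, \eqref{eq:pullback} shows that $\theta_t\omega\in\Omega_0$ and $a(\theta_t\omega)=\varphi(t,\omega,a(\omega))$.

\emph{Step 3: Attraction.} Apply \eqref{eq:contraction} to $X_t=\varphi_tx_0$ and $Y_t=\varphi_ta=a(\theta_t\omega)$, and recall that $\calE(M)$ has mean at most $1$ and almost surely bounded paths.
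\end{proof}

\section{Main results}\label{sec:main}

All three estimates below (forced contraction, unforced contraction, and the comparison of the two flows) come from one computation, which we carry out in Section~\ref{sec:aux}.

\begin{lemma}[Dynamics of the scalar product]\label{lem:z}
Let $X$ and $Y$ solve \eqref{eq:rqf} with the same $(Q,W)$ and with forcings $\gamma$ and $\gamma'$. Then $Z_t=\langle X_t,Y_t\rangle$ satisfies $\rmd Z_t=b(Z_t)\,\rmd t+\rmd N_t$, where $N$ is a continuous martingale with $\rmd[N]_t=v(Z_t)\,\rmd t$ and
\begin{align*}
b(z)&=-2z(1-z^2)+\gamma\gamma'(n-2+z^2)-\tfrac{n-1}2(\gamma^2+\gamma'^2)z,\\
v(z)&=(1-z^2)\big(4(1-z^2)+\gamma^2+\gamma'^2-2\gamma\gamma'z\big).
\end{align*}
\end{lemma}

\subsection{Random attractor}

Let $\gamma'=\gamma$. The flow is injective, so $Z_t<1$ for all $t$ on the past-measurable event $\{Z_0<1\}$. On this event put $M_t=-\int_0^t\rmd N_s/(1-Z_s)$. On its complement $Z\equiv1$, and we put $M=0$.

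\begin{lemma}[Exponential formula]\label{lem:exp}
For $\gamma'=\gamma\in\bbR$,
\begin{equation}\label{eq:exp}
1-Z_t=(1-Z_0)\exp\Big(M_t-\kappa^2t-2\int_0^t(1+Z_s)\,\rmd s\Big),
\end{equation}
and $[M]_t\le2(4+\gamma^2)\int_0^t(1+Z_s)\,\rmd s$.
\end{lemma}

\begin{proof}
Both claims are trivial if $Z_0=1$. For $\gamma'=\gamma$ the coefficients factor as
\[
\frac{b(z)}{1-z}=\gamma^2(n-2-z)-2z(1+z),\qquad
\frac{v(z)}{2(1-z)^2}=\gamma^2(1+z)+2(1+z)^2.
\]
By It\^o's formula the drift of $\log(1-Z_t)$ is minus the sum of these two expressions, and the sum equals $\kappa^2+2(1+z)$. The second expression is $\frac12\rmd[M]_t/\rmd t$, and it is at most $(4+\gamma^2)(1+z)$.
\end{proof}

\begin{theorem}[Attractor for $\gamma\ne0$]\label{th:forced}
For $\gamma\ne0$ the flow $\varphi^\gamma$ has a past-measurable forward point attractor $A=\{a\}$, and \eqref{eq:second} holds.
\end{theorem}

\begin{proof}
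Let $p=2/(4+\gamma^2)\le\frac12$. Then $p\kappa^2=\lambda_\gamma$, and Lemma~\ref{lem:exp} gives $\frac12[pM]_t\le2p\int_0^t(1+Z_s)\,\rmd s$. Raising \eqref{eq:exp} to the power $p$ and using \eqref{eq:dist}, we obtain
\[
\dist(X_t,Y_t)\le\pi\Big(\frac{1-Z_t}2\Big)^p\le\pi e^{-\lambda_\gamma t}\calE(pM)_t.
\]
Now apply Lemma~\ref{lem:attractor} on the sphere.
\end{proof}

\subsection{Metastable synchronization}

\begin{proposition}[Attractor for $\gamma=0$]\label{prop:unforced}
The flow $\varphi^0$ has a forward point attractor $A^Q=\{a^Q,-a^Q\}$, where $a^Q$ depends only on the past of $Q$, and for all $x_0$ and $t\ge0$
\[
\bbE\dist\big(\varphi^0_tx_0,A^Q(\theta_t\omega)\big)\le\frac\pi2e^{-t/2}.
\]
\end{proposition}

\begin{proof}
If $X,Y$ are unforced solutions, then so are $X,-Y$. Multiplying the formulas \eqref{eq:exp} for these two pairs gives
\begin{equation}\label{eq:product}
1-Z_t^2=(1-Z_0^2)\,e^{L_t-4t},\qquad
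\rmd L_t=\frac{\rmd N_t}{1+Z_t}-\frac{\rmd N_t}{1-Z_t}=-\frac{2Z_t\,\rmd N_t}{1-Z_t^2},
\end{equation}
with $L=0$ if $Z_0=\pm1$. Here $v(z)=4(1-z^2)^2$, so $[L]_t\le16t$, that is, $\frac12[L/4]_t\le t/2$. By \eqref{eq:dist},
\[
\dist_\pm(X_t,Y_t)\le\frac\pi2(1-Z_t^2)^{1/4}\le\frac\pi2e^{L_t/4-t}\le\frac\pi2e^{-t/2}\calE(L/4)_t.
\]
Apply Lemma~\ref{lem:attractor} on the projective space, over $\Omega^Q$. The resulting random point is an anti-polar pair $A^Q$. Let $a^Q$ be its element whose first non-zero coordinate is positive.
\end{proof}

\begin{theorem}[First stage]\label{th:meta}
The estimate \eqref{eq:first} holds for every $\gamma\in\bbR$.
\end{theorem}

\begin{proof}
Take $\gamma'=0$ and $X_0=Y_0$ in Lemma~\ref{lem:z}. Then
\[
-b(z)=2z(1+z)(1-z)+\tfrac12\kappa^2z\le4(1-z)+\tfrac12\kappa^2.
\]
Hence $m(t)=\bbE(1-Z_t)$ satisfies $m(0)=0$ and $m'\le4m+\frac12\kappa^2$, so that
\begin{equation}\label{eq:gronwall}
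\bbE(1-Z_t)\le\frac{\kappa^2}8(e^{4t}-1).
\end{equation}
By \eqref{eq:dist} with $p=\frac12$ and Jensen's inequality, $\bbE\dist(X_t,Y_t)\le\frac\pi4\kappa\sqrt{e^{4t}-1}$. For $X_0=Y_0=x_0$, the triangle inequality and Proposition~\ref{prop:unforced} give \eqref{eq:first}.
\end{proof}

Theorem~\ref{th:intro} consists of Theorem~\ref{th:forced}, Proposition~\ref{prop:unforced} and Theorem~\ref{th:meta}. Only Lemma~\ref{lem:z} remains to be checked.

\subsection{Auxiliary lemma}\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lem:z}]
We drop the time index and introduce the It\^o differentials $\rmd F=\rmd Q\,X+\gamma\,\rmd W$ and $\rmd G=\rmd Q\,Y+\gamma'\,\rmd W$. From $\rmd[Q^{ik},Q^{jl}]=(\delta_{ij}\delta_{kl}+\delta_{il}\delta_{jk})\,\rmd t$ we get
\begin{equation}\label{eq:cov}
\rmd F\,\rmd G^T=\big((Z+\gamma\gamma')I+YX^T\big)\rmd t,\qquad
\rmd F\,\rmd F^T=\big((1+\gamma^2)I+XX^T\big)\rmd t,
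\end{equation}
and likewise for $\rmd G\,\rmd G^T$.

\emph{Step 1: It\^o form.} Write \eqref{eq:rqf} as $\rmd X=c(X)\,\rmd t+P_X\rmd F$, where $c$ is the It\^o correction. For an orthogonal matrix $O$, the process $OX$ solves \eqref{eq:rqf} with the noise $(OQO^T,OW)$, which has the law of $(Q,W)$. Hence $c(Ox)=Oc(x)$. The choice $O=2xx^T-I$ shows that $c(x)$ is parallel to $x$. The drift of $|X|^2\equiv1$ vanishes, so \eqref{eq:cov} gives $2\langle x,c(x)\rangle+(1+\gamma^2)\tr P_x=0$. Therefore
\[
\rmd X=-\tfrac{n-1}2(1+\gamma^2)X\,\rmd t+P_X\rmd F,\qquad
\rmd Y=-\tfrac{n-1}2(1+\gamma'^2)Y\,\rmd t+P_Y\rmd G.
\]

\emph{Step 2: Product rule.} Put $u=P_XY=Y-ZX$ and $w=P_YX=X-ZY$. Then $u\perp X$, $w\perp Y$, $\tr(P_XP_Y)=n-2+Z^2$, and
\[
|u|^2=|w|^2=\langle u,Y\rangle=\langle w,X\rangle=1-Z^2,\qquad\langle u,w\rangle=-Z(1-Z^2).
\]
The martingale part of $Z$ is $\rmd N=u^T\rmd F+w^T\rmd G$. By \eqref{eq:cov}, the drift of $Z$ and the rate of its quadratic variation are
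\begin{align*}
b&=-\tfrac{n-1}2(2+\gamma^2+\gamma'^2)Z+(Z+\gamma\gamma')\tr(P_XP_Y)+\langle u,w\rangle,\\
v&=(1+\gamma^2)|u|^2+(1+\gamma'^2)|w|^2+2(Z+\gamma\gamma')\langle u,w\rangle+2\langle u,Y\rangle\langle w,X\rangle.
\end{align*}
Substituting the values above gives the stated formulas. As $v$ is bounded, $N$ is a true martingale.
\end{proof}

\begin{remark}[One-point motion]
By Step~1, $X$ has drift $-\frac{n-1}2(1+\gamma^2)X$ and covariance $(1+\gamma^2)P_X$. It is therefore a spherical Brownian motion run at speed $1+\gamma^2$, which is \cite[Theorem~1.3]{Sha26}. We did not use this fact.
\end{remark}

\section{Beyond the logarithmic time scale}\label{sec:uniform}

The bound \eqref{eq:first} carries information only up to times of order $\log(1/\kappa)$. The usual telescoping of one-step errors along a contracting flow removes this restriction.

\begin{proposition}[Uniform first-stage estimate]
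If $0<\kappa\le e^{-2}$, then for all $x_0$ and $t\ge0$
\[
\bbE\dist\big(\varphi^\gamma_tx_0,A^Q(\theta_t\omega)\big)\le\frac\pi2e^{-t/2}+24\,\kappa\log\frac1\kappa.
\]
Moreover, $\bbE\dist(a,A^Q)\le24\,\kappa\log(1/\kappa)$.
\end{proposition}

\begin{proof}
Let $\varepsilon=1/\log(1/\kappa)\le\frac12$ and $q=(1-\varepsilon)/2$, so that $4q-8q^2=2\varepsilon(1-\varepsilon)\ge\varepsilon$. Raise \eqref{eq:product} to the power $q$ and use $[L]_t\le16t$ and \eqref{eq:dist}. For any two unforced solutions this gives
\begin{equation}\label{eq:q}
\bbE\dist_\pm(X_t,Y_t)\le\frac\pi2e^{-\varepsilon t}\,\bbE(1-Z_0^2)^q.
\end{equation}
By shift invariance, \eqref{eq:gronwall} and \eqref{eq:q} apply from any deterministic starting time.

Now let $X_s=\varphi^\gamma_sx_0$ and fix $t$. For $0\le j\le J=\lceil t\rceil$, let $Y^j$ be the unforced solution started from $X_{t_j}$ at time $t_j=\max(t-j,0)$. Then $Y^0_t=X_t$ and $Y^J_t=\varphi^0_tx_0$. For $j<J$ put $\zeta_j=\langle X_{t_j},Y^{j+1}_{t_j}\rangle$. Since $X$ and $Y^{j+1}$ agree at time $t_{j+1}\ge t_j-1$, Jensen's inequality and \eqref{eq:gronwall} give
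\[
\bbE(1-\zeta_j^2)^q\le\big(2\,\bbE(1-\zeta_j)\big)^q\le(e^2\kappa/2)^{1-\varepsilon}\le e^3\kappa/2.
\]
Apply \eqref{eq:q} to $Y^j$ and $Y^{j+1}$ on the interval $[t_j,t]$, which has length $j$, and sum:
\[
\bbE\dist_\pm(X_t,\varphi^0_tx_0)\le\frac{\pi e^3\kappa}4\sum_{j\ge0}e^{-\varepsilon j}\le\frac{\pi e^3\kappa}4\cdot\frac3{2\varepsilon}\le\frac{24\kappa}\varepsilon.
\]
Together with Proposition~\ref{prop:unforced} this proves the first claim. For the second, note that $\bbE\dist(a(\theta_t\omega),A^Q(\theta_t\omega))$ does not depend on $t$. Bound it by the first claim and \eqref{eq:second}, and let $t\to\infty$.
\end{proof}

Thus, for weak forcing, the single cluster of the second stage stays close in the mean to the anti-polar pair of the first.

\begin{thebibliography}{ABMSR26}

\bibitem[ABMSR26]{ABMSR26} A.~Agazzi, G.~Bruno, E.~Mosig Garc\'ia, S.~Saviozzi and M.~Romito. Stochastic scaling limits and synchronization by noise in deep transformer models. arXiv:2604.26898.

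\bibitem[Arn98]{Arn98} L.~Arnold. \emph{Random Dynamical Systems}. Springer, 1998.

\bibitem[Bax86]{Bax86} P.~H. Baxendale. Asymptotic behaviour of stochastic flows of diffeomorphisms: two case studies. \emph{Probab. Theory Related Fields} 73:51--85, 1986.

\bibitem[Bax91]{Bax91} P.~H. Baxendale. Statistical equilibrium and two-point motion for a stochastic flow of diffeomorphisms. In \emph{Spatial Stochastic Processes}. Birkh\"auser, 1991.

\bibitem[CGS16]{CGS16} M.~Cranston, B.~Gess and M.~Scheutzow. Weak synchronization for isotropic flows. \emph{Discrete Contin. Dyn. Syst. Ser. B} 21, 2016. arXiv:1510.09096.

\bibitem[CKS04]{CKS04} T.~Caraballo, P.~E. Kloeden and B.~Schmalfu{\ss}. Exponentially stable stationary solutions for stochastic evolution equations and their perturbation. \emph{Appl. Math. Optim.} 50:183--207, 2004.

\bibitem[DF99]{DF99} P.~Diaconis and D.~Freedman. Iterated random functions. \emph{SIAM Rev.} 41:45--76, 1999.

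\bibitem[ES26]{ES26} M.~Engel and A.~Shalova. Random Quadratic Form on a sphere: Synchronization by common noise. arXiv:2603.06187.

\bibitem[Kha12]{Kha12} R.~Khasminskii. \emph{Stochastic Stability of Differential Equations}. Second edition, Springer, 2012.

\bibitem[Kun90]{Kun90} H.~Kunita. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.

\bibitem[Let86]{Let86} G.~Letac. A contraction principle for certain Markov chains and its applications. \emph{Contemp. Math.} 50:263--273, 1986.

\bibitem[LJ87]{LJ87} Y.~Le~Jan. \'Equilibre statistique pour les produits de diff\'eomorphismes al\'eatoires ind\'ependants. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 23:111--120, 1987.

\bibitem[Mao94]{Mao94} X.~Mao. \emph{Exponential Stability of Stochastic Differential Equations}. Marcel Dekker, 1994.

\bibitem[RY99]{RY99} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Third edition, Springer, 1999.

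\bibitem[Sha26]{Sha26} A.~Shalova. Random Quadratic Form with random forcing: Metastable synchronization by noise. arXiv:2608.16664.

\bibitem[SRAB26]{SRAB26} M.~Scardala, M.~Romito, A.~Agazzi and G.~Bruno. Clustering and trainability thresholds for deep stochastic transformers. arXiv:2612.46652.

\end{thebibliography}
\end{document}
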